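\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of Asymptotic Optimality for Online Stacking of Random Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online stacking, each of $n$ items must be assigned on arrival to a stack of capacity $h$, and it may not cover an item that leaves before it. The goal is to use few stacks. Olsen and Gross proved that if the storage intervals are drawn independently from a fixed distribution with a bounded density on $[0,1]^2$, then a simple online algorithm has competitive ratio $1+O(hn^{-1/2})$ with high probability. Their proof uses the Baik--Deift--Johansson asymptotics for the variance of the longest increasing subsequence, followed by a coupling with the uniform distribution. We give a short, self-contained proof of the same theorem, for the same algorithm and with an explicit constant. Its probabilistic part consists of one union bound and the weak law of large numbers.
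\end{abstract}

\section{Introduction}

Containers in a terminal, steel bars in a yard, and trains on dead-end tracks are all kept in last-in-first-out stacks. If nothing is to be moved twice, an item can only be placed on items that stay longer than it does. In the \emph{online stacking} problem, an item reveals its departure time when it arrives and must be given a stack at once. A stack holds at most $h$ items, and the cost is the largest number of stacks occupied at any one time.

Olsen and Gross~\cite{OG20} showed that a simple rule, their Algorithm B, is asymptotically optimal on a broad class of random inputs when $h=o(\sqrt n)$. This paper gives a simpler proof of their theorem.

\subsection{Contribution}

The inputs are generated as in~\cite{OG20}.

\begin{definition}
{\bf The Unknown Distribution Model}: Fix a probability density $f$ on $[0,1]^2$ with $f\le M$ for some constant $M$. The algorithm does not know $f$. An instance is given by $n$ independent samples $(a,b)$ from $f$, each describing an item that is stored during the interval $[\min(a,b),\max(a,b)]$.
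\end{definition}

Let $\mu=E|a-b|$ be the mean storage time. It is positive because the diagonal $a=b$ has probability zero. We write $\chi_h$ for the optimal offline number of stacks and $\chi'_h$ for the number used by Algorithm B. An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$.

\begin{theorem}[Olsen and Gross~\cite{OG20}, with an explicit constant]\label{thm:main}
Algorithm B produces a valid stacking online, in $O(\log n)$ time per item. In the unknown distribution model, whp,
\begin{equation}\label{eq:main}
\frac{\chi'_h}{\chi_h}\le 1+\frac{8\sqrt M}{\mu}\cdot\frac{h}{\sqrt n}
\qquad\mbox{for all integers } h\ge 1 .
\end{equation}
\end{theorem}

Algorithm B sorts the intervals into nested chains. If there are $c$ chains and the intervals have total length $S$, then a direct count bounds the competitive ratio by $1+hc/S$. Two observations finish the proof.
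\begin{itemize}
\item If $c\ge k$, then some $k$ items arrive and depart in the same order. For a given list of $k$ items this event is a region of volume $1/(k!)^2$, and a bound on the density converts volume directly into probability. This gives $c=O(\sqrt n)$ whp.
\item The total length $S$ is a sum of i.i.d.\ positive variables, so $S=\Omega(n)$ whp.
\end{itemize}
Apart from balanced search trees, the only outside facts used to prove Theorem~\ref{thm:main} are $k!\ge(k/e)^k$ and the weak law of large numbers.

\subsection{Related Work}

Olsen and Gross treated uniform inputs in~\cite{OG15} and bounded densities in~\cite{OG20}. There is also a journal version with Andersen~\cite{OAG23}, which we have not been able to consult, so our comparison is with~\cite{OG20}. We know of no proof of the theorem outside these papers.

The proof in~\cite{OG20} bounds $c$ in three stages. First, it bounds the longest increasing subsequence of a uniform permutation, using the bound $2\sqrt n$ on its mean~\cite{Pilpel} and the deep fact that its standard deviation has order $n^{1/6}$~\cite{BDJ}. Next, it turns decreasing subsequences into chains by cutting them at the diagonal. Finally, it embeds the sample from $f$ in a uniform sample of random size. Our union bound replaces all three stages. The total length replaces the clique number of the interval graph, which~\cite{OG20} estimates by tiling the unit square with infinitely many smaller squares. We also analyze Algorithm B directly, without an offline version, the minimality of the chain partition, or the perfectness of interval graphs.

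The individual ideas are not new. Charging one extra stack to each chain is the idea of~\cite[Lemma 2]{OG20}, and Olsen~\cite{Olsen26} uses a similar count in a discrete setting. Lemma~\ref{lem:patience} below is one half of the classical analysis of Patience Sorting; see Aldous and Diaconis~\cite{AD}. The bound by total length is the usual area bound from packing and scheduling. The first moment bound for increasing subsequences goes back to Hammersley~\cite{Hammersley}, and Borga and Dubach~\cite[Lemma 2.15]{BD} give a version for independent real variables with dominated densities. Increasing subsequences of non-uniform planar samples are also studied by Deuschel and Zeitouni~\cite{DZ} and by Dubach~\cite{Dubach}, through comparison with the uniform case. Our contribution is to show that the elementary arguments, applied to the intervals themselves, give the whole theorem. Each of them is proved below.

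For context, the offline problem is NP-hard for every fixed $h\ge 6$~\cite{CD}, and with unbounded capacity no online algorithm has a constant worst-case competitive ratio~\cite{DDL}.

\subsection{Outline of the Paper}

Section~\ref{sec:prelim} states the problem in terms of colorings and proves the one property of Patience Sorting that we need. Section~\ref{sec:alg} describes Algorithm B and checks its validity and running time. Section~\ref{sec:analysis} bounds the competitive ratio.

\section{Preliminaries}\label{sec:prelim}

\subsection{Connections to Graph Coloring}

As in~\cite{APS,OG20}, we identify an item with its storage interval and a stack with a color. Two intervals \emph{overlap} if they are neither disjoint nor nested.

\begin{definition}\label{def:problem}
The $h$-OVERLAP-COLORING problem: Given $n$ closed intervals with $2n$ distinct endpoints, find a valid coloring with as few colors as possible. A coloring is \emph{valid} if
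\begin{enumerate}
\item no two intervals of the same color overlap, and
\item no point lies in more than $h$ intervals of the same color.
\end{enumerate}
\end{definition}

The minimum number of colors is $\chi_h$. An online algorithm receives the intervals in order of their left endpoints. In the unknown distribution model, the endpoints are distinct with probability $1$.

\subsection{Increasing Subsequences and Patience Sorting}\label{sec:patience}

A sequence of intervals $[x_1,y_1],\dots,[x_k,y_k]$ is \emph{increasing} if
\begin{equation}\label{eq:increasing}
x_1<\dots<x_k \quad\mbox{and}\quad y_1<\dots<y_k .
\end{equation}
A \emph{chain} is a sequence $I_1\supseteq\dots\supseteq I_m$, and $I_m$ is its \emph{top}.

\emph{Patience Sorting} builds chains online. When $I=[x,y]$ arrives, every top has started before $x$, so the tops containing $I$ are exactly those that end after $y$. Among these we choose the one that ends first, and append $I$ to its chain. If there is none, $I$ starts a new chain. Intervals are never removed from their chains. Let $c$ be the final number of chains.

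\begin{lemma}\label{lem:patience}
The instance contains an increasing sequence of $c$ intervals.
\end{lemma}

\begin{proof}
Rank the current tops by increasing right endpoint. We show by induction on the arrivals that, for every $j$, the top of rank $j$ is the last member of an increasing sequence of length $j$.

Suppose that $I=[x,y]$ arrives and that exactly $j-1$ tops end before $y$. Then $I$ replaces the top of rank $j$, or starts a new chain if there is no such top. In both cases $I$ gets rank $j$, and the other tops keep their ranks. If $j=1$, then $I$ alone is the required sequence. If $j>1$, then $I$ starts and ends later than the top of rank $j-1$, so it extends the sequence of that top.
\end{proof}

\section{The Algorithm}\label{sec:alg}

Figure~\ref{fig:alg} restates Algorithm B from~\cite[Fig.~4]{OG20}. Besides the chains, it stores an expiry time $\tau(d)$ for each color $d$ introduced so far.

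\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm B.} For each arriving interval $I=[x,y]$:
\begin{description}
\item[Step 1:] Place $I$ in a chain by Patience Sorting.
\item[Step 2:] If $I$ was placed directly on an interval $J$, and fewer than $h$ earlier members of the chain have the color of $J$, give $I$ that color.
\item[Step 3:] Otherwise, give $I$ any color $d$ with $\tau(d)<x$, or a new color $d$ if there is none. Set $\tau(d)\leftarrow y$.
\end{description}
\end{minipage}}
\caption{The online algorithm of Olsen and Gross.}
\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:alg}
Algorithm B produces a valid coloring. In each chain, the first $h$ intervals share a color, so do the next $h$, and so on. Each interval can be processed in $O(\log n)$ time.
\end{lemma}

\begin{proof}
Call an interval colored in Step 3 a \emph{base}, and cut the chains into \emph{blocks} just before each base. A block has a single color, lies inside its base, and has at most $h$ members by Step 2. Bases of the same color are disjoint by Step 3. Hence two intervals of the same color are nested if they belong to the same block, and disjoint otherwise. This gives both conditions of Definition~\ref{def:problem}.

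No two members of a chain are disjoint, so different blocks of one chain have different colors. Step 2 therefore just tests whether the block of $J$ has fewer than $h$ members, and every block of a chain except possibly the last has exactly $h$.

Step 1 is a successor query and an update in a balanced search tree holding the right endpoints of the tops. Step 2 needs one counter per chain. Step 3 is a minimum query and an update in a second tree holding the expiry times. Each operation takes $O(\log n)$ time.
\end{proof}

\section{Probabilistic Analysis}\label{sec:analysis}

We start with a deterministic bound. Recall that $S$ is the sum of the lengths of the intervals.

\begin{lemma}\label{lem:ratio}
Every instance with intervals in $[0,1]$ satisfies $S\le h\chi_h$ and $\chi'_h\le\chi_h+c$. Consequently,
\begin{equation}\label{eq:ratio}
\frac{\chi'_h}{\chi_h}\le 1+\frac{hc}{S}.
\end{equation}
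\end{lemma}

\begin{proof}
Let $g(t)$ be the number of intervals containing $t$. The capacity condition gives $g(t)\le h\chi_h$ for every $t$, so $S=\int_0^1 g(t)\,dt\le h\chi_h$.

Now let $t$ be the time at which Algorithm B introduces its last new color. At that moment every older color $d$ has $\tau(d)\ge t$, so each of the $\chi'_h$ colors appears on an interval containing $t$. In the $j$th chain, the intervals containing $t$ form an initial segment, say of $m_j\ge 0$ intervals. By Lemma~\ref{lem:alg} they carry at most $\lceil m_j/h\rceil$ colors. Thus
\[
\chi'_h\le\sum_{j=1}^{c}\left\lceil\frac{m_j}{h}\right\rceil
\le\frac{g(t)}{h}+c\le\chi_h+c . \qedhere
\]
\end{proof}

The bound on the density is used only in the next lemma.

\begin{lemma}\label{lem:chains}
In the unknown distribution model, for every integer $k\ge1$,
\[
P(c\ge k)\le\frac{(2Mn)^k}{(k!)^2}.
\]
\end{lemma}

\begin{proof}
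Label the intervals in the order in which they are sampled, rather than by arrival. Their endpoint pairs $(x,y)$ are then independent, each with density $f(x,y)+f(y,x)\le 2M$ on $\{x<y\}$. So for a fixed list of $k$ distinct labels, the $2k$ endpoints have joint density at most $(2M)^k$ on $[0,1]^{2k}$.

The region~(\ref{eq:increasing}) has volume $1/(k!)^2$, since it prescribes one of the $k!$ orders for the $x$-coordinates and one for the $y$-coordinates. The list is therefore increasing with probability at most $(2M)^k/(k!)^2$. There are at most $n^k$ lists, and if $c\ge k$, then one of them is increasing by Lemma~\ref{lem:patience}.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:main})]
Lemma~\ref{lem:alg} gives validity and the running time. Take $k=\lceil4\sqrt{Mn}\,\rceil$ in Lemma~\ref{lem:chains}. Since $k!\ge(k/e)^k$ and $e^2<8$,
\[
P\bigl(c\ge4\sqrt{Mn}\bigr)\le\left(\frac{2e^2Mn}{k^2}\right)^{k}
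\le\left(\frac{e^2}{8}\right)^{k}\longrightarrow0 .
\]
The lengths of the intervals are i.i.d.\ with mean $\mu>0$, so $S\ge\mu n/2$ whp by the weak law of large numbers. Substituting $c<4\sqrt{Mn}$ and $S\ge\mu n/2$ into~(\ref{eq:ratio}) gives~(\ref{eq:main}). Neither $c$ nor $S$ depends on $h$, so the bound holds for all $h$ at once.
\end{proof}

The two corollaries drawn in~\cite{OG20} follow as well. For $h=o(\sqrt n)$, the competitive ratio tends to $1$ in probability by~(\ref{eq:main}). For its mean, note that the ratio never exceeds $h$, because $\chi'_h\le g(t)\le h\chi_h$ at the time $t$ chosen in the proof of Lemma~\ref{lem:ratio}. Chebyshev's inequality gives $P(S<\mu n/2)=O(1/n)$, so~(\ref{eq:main}) fails with probability $O(1/n)$. Hence
\[
1\le E\left(\frac{\chi'_h}{\chi_h}\right)\le1+O(hn^{-1/2}).
\]
The mean therefore tends to $1$ for every $h=o(\sqrt n)$, which includes the case of constant $h$ stated in~\cite{OG20}.

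\section*{Conclusion}

On every instance, Algorithm B exceeds the optimum by at most the largest number of items that arrive and depart in the same order. For independent intervals with a fixed bounded density, a volume count shows that this number is $O(\sqrt n)$ whp, while the total storage time forces $\Omega(n/h)$ stacks whp. These three facts give the competitive ratio of Olsen and Gross, with no appeal to limit theorems for random permutations.

\end{document}
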